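# k-MLE, k-VARs, Classification EM: Convergence in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard clustering by likelihood (k-MLE) is known to stop. But when the clusters have estimated covariances or dynamics, the available bounds on the number of iterations are exponential. We prove polynomial bounds. The data are arbitrary apart from a small Gaussian perturbation, and the initialization is arbitrary. For each autoregressive order, and series whose length is at least a constant multiple of their dimension, the unmodified k-VARs algorithm reaches a strict local maximum in polynomially many iterations with high probability. The same holds for the classification EM algorithm on Gaussian mixtures with unrestricted covariances. In both results the exponent is independent of the dimension and of the number of clusters.

## I. Introduction

Likelihood clustering alternates between fitting a model to each cluster and sending each record to the model that explains it best. With spherical Gaussian models this is k-means. Its appeal is that the models can be richer, so that clusters may differ in shape or in dynamics as well as in location.

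**k-MLE.** The classification likelihood with unrestricted Gaussian covariances goes back to [2], [3]. When cluster proportions are also estimated, the alternation is the classification EM (or hard EM) algorithm of [4]; see also [5]. Yue and Solo [1] treat general likelihoods with equal proportions. They derive k-VARs, which clusters vector time series by fitting autoregressions.

**Convergence.** Building on [6], the paper [1] shows that k-MLE stops after finitely many iterations. It does not say how many. Its local optimality argument also needs ties to be excluded [7]. Rates are known for an optimality gap of k-means [14], but k-means can take exponentially many iterations to stop [8].

The standard explanation for its speed in practice is smoothed analysis [9], in which arbitrary data are slightly perturbed. After a bound with exponent proportional to the number $K$ of clusters [10], Arthur, Manthey and Röglin [11] obtained a polynomial bound for Euclidean k-means. The bounds for Bregman divergences [12] and for the Hartigan–Wong method [13] are superpolynomial in $K$.

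**Estimated Covariances.** Those analyses perturb the very vectors that the algorithm averages. Here the algorithm averages Gram matrices. These have rank one for a single observation and a constrained lag structure for a time series, so they have no density. The boundaries between clusters are quadrics, and fitted covariances can be nearly singular. We know of no earlier bound for this setting beyond a count of partitions.

**Results.** Take $N$ records of length $T$ and dimension $m$, perturbed by noise of size $\sigma$. We show that, with probability $1-\delta$, every run stops at a strict local maximum within
$$\big(NmT/(\sigma\delta)\big)^{O(1)}$$
iterations, in each of the following cases.

- k-VARs of order $p$ with $T\ge16(p+1)^2m$, with or without estimated proportions (Theorems 8 and 14). The exponent depends only on $p$.
- Classification EM for Gaussian mixtures (Theorem 8). The exponent is an absolute constant.
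- Gaussian k-MLE with equal proportions and $m\ge2$ (Theorem 9). The exponent depends only on $m$.

We borrow the framework of [11]: the graph of moving records, its balanced clusters, the recovery of a centre from the moves, and the separation of centres. The new parts are rank bounds for signed sums of Gram matrices, a determinant identity that separates autoregressions, and a Jacobian count that handles all moving records together.

Section II sets up the algorithm. Section III analyses iterations that make little progress and treats Gaussian mixtures. Section IV treats k-VARs, and Section V concludes. Technical proofs are in the appendix.

## II. k-MLE with Estimated Covariances

### A. Background

A record is $y=(Y_1,\dots,Y_T)$ with $Y_t\in\mathbb R^m$. Fix an order $p\ge0$, common to all clusters, and put $L=T-p$ and $r=m(p+1)+1$. Define
$$X_t=(1,Y_{t-p}^\top,\dots,Y_{t-1}^\top)^\top,\qquad z_t=(X_t^\top,Y_t^\top)^\top\in\mathbb R^r,\qquad G(y)=\frac1L\sum_{t=p+1}^T z_tz_t^\top .$$
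Blocks of $r\times r$ matrices are marked $XX$, $YX$ and $YY$.

The model is $Y_t=AX_t+e_t$ with $e_t\sim N(0,\Sigma)$. For $\theta=(A,\Sigma)$ write $B=[-A,\ I]$ and $Q_\theta=B^\top\Sigma^{-1}B$. Up to a constant, the conditional log-likelihood of a record is $-\frac L2c_\theta(y)$, where
$$c_\theta(y)=\log\det\Sigma+\operatorname{tr}\big(Q_\theta G(y)\big).$$
Gaussian mixtures are the case $p=0$, $T=1$. Every $c_\theta$ lies in the space $\mathcal Q$ of polynomials spanned by the entries of $G(y)$, and $\dim\mathcal Q\le r^2$.

The data are $y_1,\dots,y_N$. Let $G_n=G(y_n)$, and let $\bar G_C$ be the mean of $G_n$ over a set $C$. If $\bar G_C\succ0$, the maximum likelihood estimate $\theta(C)$ is the unique solution of
$$B\bar G_C=[0,\ \Sigma].\tag{1}$$
If $\theta'=\theta(C')$, then for any $\theta$ the mean of $c_\theta-c_{\theta'}$ over $C'$ is
$$\operatorname{tr}(\Sigma^{-1}\Sigma')-\log\det(\Sigma^{-1}\Sigma')-m+\operatorname{tr}\big(\Sigma^{-1}(A'-A)\bar G_{C'}^{XX}(A'-A)^\top\big).\tag{2}$$

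### B. k-MLE Formulation

Call a set of records *admissible* if it has at least $r/L$ members. Smaller sets have a singular $\bar G_C$.

**Definition 1 (k-MLE algorithm).** Fix $\omega\in\{0,1\}$. Start from any partition into $K$ admissible clusters $C_k$ and repeat the following.

- *$\Theta$-step:* set $\theta_k=\theta(C_k)$ and $f_k=c_{\theta_k}+\frac{2\omega}{L}\log\frac N{|C_k|}$.
- *$\tau$-step:* send each record to a cluster that minimizes $f_k(y_n)$, leaving it in place if possible. Stop if nothing moves. A cluster that is no longer admissible is merged into another, in any way.

The case $\omega=0$ is the algorithm of [1], and $\omega=1$ is classification EM. Starting from parameters instead of a partition adds one iteration.

**Assumption 1.** $y_n=\bar y_n+\sigma g_n$, where $\bar y_n\in[-1,1]^{mT}$ is arbitrary, $0<\sigma\le1$, and the $g_n$ are independent standard Gaussian vectors.

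**Assumption 2.** Either (a) $p=0$, or (b) $T\ge16(p+1)^2m$.

Both assumptions are in force in Sections III and IV. The records need not follow any autoregression, and no stability or separation is assumed. The initialization in [1] fits each series separately, which already needs $T>m(p+1)$.

Let $\Phi=\sum_k\sum_{n\in C_k}f_k(y_n)$ and $\pi_k=|C_k|/N$. Primes denote values after one iteration. If no merger occurs, then
$$\Phi-\Phi'=\sum_{n:\,i\to j}(f_i-f_j)(y_n)+\sum_k\sum_{n\in C_k'}(c_{\theta_k}-c_{\theta_k'})(y_n)+\frac{2\omega N}{L}\mathrm{KL}(\pi'\|\pi).\tag{3}$$
The first sum is over the moving records. The contribution of each moving record, of each cluster, and of the last term is nonnegative.

### C. The Worst Case

Some perturbation is needed. The following embedding adapts a device used for Bregman divergences in [12].

**Proposition 1.** *Let $m\ge2$, $\omega=0$, and let Assumption 2(b) hold. Every run of planar k-means that starts from a partition and has no ties is a run of k-VARs on suitable records.*

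*Proof.* Take $y^0$ with $G(y^0)\succ0$ and fitted parameter $\theta^0$. Represent a point $x_n\in\mathbb R^2$ by adding $\rho Hx_n$ to the last observation of $y^0$, with $H$ injective. By (1), $\theta(C)=\theta^0+\rho\Lambda\bar x_C+O(\rho^2)$, where $\bar x_C$ is the centroid and $\Lambda$ is linear and injective. By (2),
$$c_{\theta(C)}(y_n)-c_{\theta(\{n\})}(y_n)=\rho^2q(x_n-\bar x_C)+O(\rho^3)$$
for a positive definite form $q$. Choose $H$ so that $q$ is Euclidean, and then take $\rho$ small. ∎

*Remark.* Applied to the instances of [8], this gives runs with $2^{\Omega(N)}$ iterations.

## III. k-MLE Convergence

We will show that every iteration that moves a record and merges no cluster lowers $\Phi$ by an inverse polynomial amount.

Fix $\delta\in(0,1)$ and put $M=100NmT/(\sigma\delta)$. We write $\mathrm{poly}$ for $M^{O(1)}$. The exponent may change from line to line, but it depends only on $p$ and on constants already fixed. The same applies to the positive constant $\beta$. The norm of a polynomial is the Euclidean norm of its coefficients.

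A statement holds *generically* if, outside the failures of earlier generic statements, it fails with probability at most $1/M$. We use fewer than 100 such statements, so they hold together with probability at least $1-\delta$.

### A. General Position

We first collect four tools.

**Lemma 2.**

*(a) If $f\ne0$ is a polynomial of degree at most two in one record, then $P(|f|\le t\|f\|)\le\mathrm{poly}\sqrt t$.*

*(b) Let $F$ be a polynomial in $q$ data entries $x_1,\dots,x_q$, of degree at most $\nu$ in each. Suppose its leading coefficient $\lambda$, that of $\prod x_i^\nu$, is nonzero. Then $P(|F|\le t)\le (O(1)/\sigma)^q(t/|\lambda|)^{1/(2\nu)}$.*

*(c) Suppose a matrix has at most $M$ rows and columns, and $q$ singular values at least $\mu$. Then it has a $q\times q$ submatrix whose singular values are at least $\mu/M^2$.*

*(d) Let $\kappa\ge1$, let $\mathcal Z\subset[-M,M]^{NmT}$, and let $g$ be a map with at most $M$ components. Suppose that $g$ has continuous second derivatives bounded by $\kappa$ within distance $1/\kappa$ of $\mathcal Z$. Suppose that on $\mathcal Z$ we have $\|g\|\le\eta$ and the Jacobian of $g$ has $q$ singular values at least $1/\kappa$. Then the data lie in $\mathcal Z$ with probability at most $((\kappa M)^{O(1)}\eta)^q$.*

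*Proof.* See Appendix A. ∎

**Lemma 3.** *Generically the following hold.*

*(a) All data entries lie in $[-M,M]$, and $|\Phi|\le\mathrm{poly}$ for every admissible partition.*

*(b) The last vectors $z_T$ of any $4r$ records form a matrix with least singular value at least $1/\mathrm{poly}$.*

*(c) For any $4r^2$ records and any $f\in\mathcal Q$, one of the records has $|f(y_n)|\ge\|f\|/\mathrm{poly}$.*

*(d) Under Assumption 2(b), in each record the rows $(1,Y_{t-p}^\top,\dots,Y_{t+p}^\top)$, $p<t\le T-p$, form a matrix with least singular value at least $1/\mathrm{poly}$. In particular $G_n\succeq I/\mathrm{poly}$.*

*Proof.* See Appendix B. ∎

Fix a convex set $\Omega=\{\theta:\|A\|\le\mathrm{poly},\ I/\mathrm{poly}\preceq\Sigma\preceq\mathrm{poly}\cdot I\}$. By Lemma 3 we can take it to contain a $1/\mathrm{poly}$-neighbourhood of $\theta(C)$ whenever $|C|\ge4r$. Under Assumption 2(b) we require this for every nonempty $C$.

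On and near $\Omega$, derivatives of $c_\theta(y_n)$ of any fixed order are at most $\mathrm{poly}$. The terms of $Lc_\theta$ that involve $Y_T$ are $Y_T^\top\Sigma^{-1}Y_T-2Y_T^\top\Sigma^{-1}AX_T$. Hence on $\Omega$
$$\|\theta-\tilde\theta\|\le\mathrm{poly}\cdot\|\text{terms of }c_\theta-c_{\tilde\theta}\text{ that involve }Y_T\|.\tag{4}$$

For $a\in\mathbb Z^N$ put
$$S_a=\sum_n a_nG_n,\qquad w(a)=\sum_na_n,\qquad D(a)=|\operatorname{supp}a|.$$
Call $a$ *balanced* if $w(a)=0$. The next lemma shows that a balanced sum needs many records before it can lose $m$ from its rank.

**Lemma 4.** *There is a constant $b$ such that generically the following holds. For every balanced $a\ne0$ with all $|a_n|\le N$, fewer than $m$ singular values of $S_a$ lie below $M^{-b(1+D(a)/m^2)}$.*

*Proof.* See Appendix C. ∎

### B. Slow Iterations

**Definition 2.** An iteration is *slow* if some record moves, no merger occurs, and $\Phi-\Phi'\le\epsilon$. Its *transition graph* [11] has a vertex for each *active* cluster, meaning one that changes. It has an edge $e=(i,j)$ for each record $y_e$ that moves from $i$ to $j$. Cluster $i$ has *move vector* $a^i=1_{C_i'}-1_{C_i}$ and *degree* $D_i=D(a^i)$. It is balanced if $a^i$ is.

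At the end we will take $\epsilon=1/\mathrm{poly}$ sufficiently small. No earlier $\mathrm{poly}$ depends on $\epsilon$.

**Definition 3.** A parameter $\theta\in\Omega$ is an *$\eta$-root* of $a$ if $\|BS_a-w(a)[0,\Sigma]\|\le\eta$.

Suppose $w=w(a)\ne0$ and $S_a^{XX}$ is invertible. Then $BS_a=w[0,\Sigma]$ has a unique solution $\theta_a=(A_a,\Sigma_a)$, the *exact root*. When $\Sigma_a\succ0$, block inversion gives
$$Q_{\theta_a}=w\big(S_a^{-1}-(S_a^{XX})^{-1}\oplus0\big),\qquad \det\Sigma_a=\frac{\det S_a}{w^m\det S_a^{XX}}.\tag{5}$$

**Lemma 5.** *Fix a constant $J\ge8$. If $\epsilon\le1/\mathrm{poly}$, then generically every slow iteration has the following properties.*

*(i) For each active cluster, $\theta_i$ is a $(\mathrm{poly}\sqrt\epsilon)$-root of $a^i$.*

*(ii) Each balanced active cluster has $D_i\ge Jr^2$.*

*(iii) Distinct active clusters have $\|\theta_i-\theta_j\|\ge1/\mathrm{poly}$.*

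*(iv) Each edge $e=(i,j)$ is a near tie: $|(f_i-f_j)(y_e)|\le\epsilon$.*

*Proof.* See Appendix D. ∎

*Remark.* If two move vectors have the same support, then $a^i=-a^j$, so their exact roots coincide. Suppose $\theta_i$ and $\theta_j$ are within $\mathrm{poly}\sqrt\epsilon$ of their exact roots. Then (iii) shows that the supports differ.

### C. Convergence to Local Maxima

The next lemma shows that one record influences the fitted cost of another.

Let $a\in\{0,\pm1\}^N$ be unbalanced, let $l\in\operatorname{supp}a$, and let $x$ be the last entry of record $l$. Let $S'$ be the leading $(r-1)\times(r-1)$ block of $S_a$. Let $S''$ be $S'$ with the time-$T$ term of record $l$ removed. Put
$$\alpha=\frac{a_l\det S''}{w(a)L\det S'} .$$
None of these depends on $x$.

**Lemma 6.** *Condition on all data except $x$, and suppose $S'$ and $S_a^{XX}$ are invertible. For a record $n\ne l$, let $h(x)=c_{\theta_a}(y_n)$, defined where $\Sigma_a\succ0$. If $\alpha\ne0$, then $h$ takes each value at most six times. If $|\alpha|\ge1/\mathrm{poly}$, then for every number $\varphi$*
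$$P\big(0\prec\Sigma_a\preceq\mathrm{poly}\cdot I,\ |h-\varphi|\le\eta\big)\le\mathrm{poly}\cdot\eta^{1/7}.$$

*Proof.* See Appendix E. ∎

As in [1], local maxima refer to relaxed labels: $\tau_{n,k}\in[0,1]$ with $\sum_k\tau_{n,k}=1$.

**Proposition 7.** *Almost surely, every state at which k-MLE stops is a strict local maximum of the classification likelihood, jointly in the labels and the parameters of the remaining clusters.*

*Proof.* Take $n\in C_i$ and $j\ne i$, and apply Lemma 6 with $a=1_{C_j}$. The matrix $S''$ is a positive sum of outer products that includes $r-1$ independently perturbed vectors. So it is almost surely nonsingular. Since $f_i(y_n)$ does not depend on $x$, almost surely $f_i(y_n)\ne f_j(y_n)$.

Hence at termination each record strictly prefers its own cluster. It continues to do so for nearby parameters. For these labels the maximizing parameters are unique. ∎

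### D. Convergence for Gaussian Mixtures

Estimated proportions make any change of cluster size produce a definite gain. This leads to our first main result.

**Theorem 8.** *Let $\omega=1$. With probability at least $1-\delta$, from every initial partition, k-MLE stops at a strict local maximum within $M^{O(1)}$ iterations. The exponent depends only on $p$.*

*Proof.* Take $J=8$, and suppose a slow iteration has $k$ active clusters. If a cluster changes size, Pinsker's inequality gives $\mathrm{KL}(\pi'\|\pi)\ge2/N^2$. For small $\epsilon$ this contradicts (3). So every active cluster is balanced, and by Lemma 5(ii) there are at least $4r^2k$ edges.

Round each active $f_i$ to an $\epsilon$-net in $\mathcal Q$. There are $(\mathrm{poly}/\epsilon)^{r^2k}$ possible outcomes. There are at most $N^{12r^2k}$ ways to choose $4r^2k$ records and their endpoints.

By (4) and Lemma 5(iii),(iv), each chosen record makes a fixed polynomial of norm at least $1/\mathrm{poly}$ smaller than $\mathrm{poly}\cdot\epsilon$ in modulus. The records are independent. Lemma 2(a) therefore bounds the total probability by
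$$\sum_{k\ge1}(\mathrm{poly}/\epsilon)^{r^2k}(\mathrm{poly}\sqrt\epsilon)^{4r^2k}=\sum_{k\ge1}(\mathrm{poly}\cdot\epsilon)^{r^2k}.$$
This is at most $1/M$ for a suitable $\epsilon=1/\mathrm{poly}$.

So generically no iteration is slow. Fewer than $K$ iterations involve a merger. Between them, Lemma 3(a) allows only $\mathrm{poly}/\epsilon$ iterations. Proposition 7 completes the proof. ∎

With equal proportions, clusters of small degree can be active. In fixed dimension Lemma 6 is enough to handle them.

**Theorem 9.** *Let $\omega=0$, $p=0$, $T=1$ and $m\ge2$. Then the conclusion of Theorem 8 holds with an exponent that depends only on $m$.*

*Proof.* See Appendix F. ∎

## IV. Clustering Autocorrelated Time Series with k-VARs

We now take $\omega=0$, impose Assumption 2(b), and let $m$ be arbitrary. Fix $J=10^6(p+2)$.

A net over all parameters of a cluster costs $\epsilon^{-r^2}$, and a cluster with few edges cannot pay for it. Instead we recover almost all parameters from the moving records.

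### A. Recovering Parameters from the Moves

The matrix $S_a^{XX}$ is indefinite in general and can be nearly singular. Each near-null direction leaves $m$ parameters undetermined. There are few such directions.

**Lemma 10.** *There is $\kappa_0=\mathrm{poly}$ such that generically the following holds. If an unbalanced $a\in\{0,\pm1\}^N$ has a $(1/\kappa_0)$-root, then at most $D(a)/(Jm)$ singular values of $S_a^{XX}$ lie below $1/\kappa_0$.*

*Proof.* See Appendix G. ∎

Consider an active cluster of degree at most $10^5r$ in a slow iteration. It is unbalanced by Lemma 5(ii). Since $r\le m(p+2)$, Lemma 10 allows it no small singular value. Thus
$$D_i\le10^5r\quad\Longrightarrow\quad\|\theta_i-\theta_{a^i}\|\le\mathrm{poly}\sqrt\epsilon.\tag{6}$$

### B. Clusters of Low Degree

Let $R(\theta)$ be the sum of the $p+1$ diagonal $m\times m$ blocks of $Q_\theta$. Adding $\operatorname{diag}(0,W,\dots,W)$ to $G$ changes $c_\theta$ by $\operatorname{tr}(R(\theta)W)$. Note that $R(\theta)\succeq\Sigma^{-1}$.

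Different autoregressions can have the same $R$, and even the same spectral density. So the next result does not follow from Lemma 5(iii).

**Lemma 11.** *There is $\gamma=1/\mathrm{poly}$ such that, if $\epsilon\le1/\mathrm{poly}$, generically the following holds. In every slow iteration, distinct active clusters of degree at most $10^5r$ satisfy $\|R(\theta_i)-R(\theta_j)\|\ge\gamma$.*

*Proof.* See Appendix H. ∎

**Lemma 12.** *If $\epsilon\le1/\mathrm{poly}$, then generically every slow iteration with $E$ edges has at most $5E/6$ active clusters.*

*Proof.* See Appendix I. ∎

### C. Counting Independent Ties

Suppose the moving records can be displaced in many ways that preserve every $S_{a^i}$ but disturb the ties. Then the ties impose many independent conditions on the data.

**Definition 4.** An *$(\eta,\kappa)$-certificate* for an iteration with $E$ edges has two parts.

- For each edge $e=(i,j)$, a polynomial $h_e$ with $|h_e(y_e)|\le\eta$. It is either $c_{\theta_i}-c_{\theta_j}$ or a first partial derivative of that polynomial.
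- A linear space $\mathcal V$ of displacements $v=(v_e)$ of the moving records, of dimension at least $E/30$. For each $v\in\mathcal V$, the derivative of every $S_{a^i}$ along $v$ is zero, and
$$\sum_e\big(\nabla h_e(y_e)^\top v_e\big)^2\ge\|v\|^2/\kappa^2 .$$

**Proposition 13.** *For each $\kappa=\mathrm{poly}$ there is $\eta=1/\mathrm{poly}$ such that, if $\epsilon\le1/\mathrm{poly}$, generically no slow iteration has an $(\eta,\kappa)$-certificate.*

*Proof.* See Appendix J. ∎

### D. k-VARs Convergence

Our second main result follows by constructing a certificate for every slow iteration.

**Theorem 14.** *Let $\omega=0$ and $T\ge16(p+1)^2m$. With probability at least $1-\delta$, from every initial partition, k-VARs stops at a strict local maximum within $M^{O(1)}$ iterations. The exponent depends only on $p$.*

*Proof.* As in Theorem 8, it suffices to exclude slow iterations. Suppose one has $E$ edges. Call an edge *flat* if $\|R(\theta_i)-R(\theta_j)\|<\gamma/2$. Call an active cluster *light* if its degree is at most $400r$.

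By Lemma 11, a flat edge at a light cluster leads to a cluster of degree above $10^5r$. There are at most $2E/(10^5r)$ such clusters. Each is joined by flat edges to at most one light cluster, since two would contradict Lemma 11. So fewer than $E/100$ flat edges touch a light cluster. This leaves two cases.

*Case 1: at least $0.9E$ edges are not flat.* Choose a symmetric $W$ of unit norm with
$$\big|\operatorname{tr}\big((R(\theta_i)-R(\theta_j))W\big)\big|\ge1/\mathrm{poly}$$
on all these edges. A random $W$ has this property with positive probability.

By Lemma 3(d), each such record has a displacement $\xi_e=(\xi_{e,t})$ of norm at most $\mathrm{poly}$, supported on $p<t\le T-p$, with
$$\sum_t\xi_{e,t}=0,\qquad \sum_t\xi_{e,t}Y_{t+s}^\top=\tfrac L2W\,1_{\{s=0\}}\quad(|s|\le p).$$
The derivative of $G$ along $\xi_e$ is $\operatorname{diag}(0,W,\dots,W)$. It is the same for every record.

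Let $\mathcal V$ consist of the displacements $v_e=t_e\xi_e$, supported on non-flat edges, that satisfy $\sum_ea^i_et_e=0$ for every active $i$. These preserve every $S_{a^i}$ to first order. By Lemma 12,
$$\dim\mathcal V\ge0.9E-5E/6\ge E/30.$$
For $h_e=c_{\theta_i}-c_{\theta_j}$ we have $|\nabla h_e(y_e)^\top v_e|\ge|t_e|/\mathrm{poly}$. This is an $(\epsilon,\mathrm{poly})$-certificate, which Proposition 13 excludes.

*Case 2: at least $0.09E$ edges join clusters that are not light.* We first describe a way to build $\mathcal V$.

Suppose that for half of these edges the gradient $\nabla h_e(y_e)$, restricted to the last $p+1$ observations, has norm at least $\mu$. By a random choice there is one unit vector $\xi$, supported on those observations, with $|\nabla h_e(y_e)^\top\xi|\ge\mu/\mathrm{poly}$ on all of them. Take $v_e=t_e\xi$ on these edges and $v_e=0$ elsewhere.

The derivative of $G(y)$ along $\xi$ is a linear function of $(1,Y_{T-2p},\dots,Y_T)$, which has at most $2r$ entries. So preserving $S_{a^i}$ imposes at most $2r$ linear conditions on $(t_e)$. At most $2E/(400r)$ clusters are involved. The remaining dimension is at least
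$$0.045E-0.01E\ge E/30.$$
This gives the second part of a certificate, with $\kappa=\mathrm{poly}/\mu$.

By (4) and Lemma 5(iii), each edge has a partial derivative $d_e$ of $c_{\theta_i}-c_{\theta_j}$, with respect to an entry of $Y_T$, whose norm is at least $1/\mathrm{poly}$. This $d_e$ is an affine function of the last $p+1$ observations. Since the data are bounded, there is $\mu_0=1/\mathrm{poly}$ such that $|d_e(y_e)|\le\mu_0$ implies $\|\nabla d_e\|\ge\mu_0$.

Let $\eta_0\le\mu_0$ be given by Proposition 13 for $\kappa=\mathrm{poly}/\mu_0$. One of the following holds.

- Half of the edges under consideration have $|d_e(y_e)|\le\eta_0$. Take $h_e=d_e$ on these and $h_e=c_{\theta_i}-c_{\theta_j}$ on all other edges. This gives an $(\eta_0,\mathrm{poly}/\mu_0)$-certificate.
- Half of them have $|d_e(y_e)|>\eta_0$. Take $h_e=c_{\theta_i}-c_{\theta_j}$ on every edge. This gives an $(\epsilon,\mathrm{poly}/\eta_0)$-certificate.

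Since $\eta_0$ is fixed before $\epsilon$, Proposition 13 excludes both once $\epsilon=1/\mathrm{poly}$ is small enough. ∎

*Remark.* The exceptional event does not depend on $K$ or on the initial partition. So the bound covers data-dependent initializations, all restarts, and all values of $K$ tried in model selection, at once.

## V. Conclusion

We have given polynomial smoothed bounds for k-VARs and for classification EM. They turn finite termination into a quantitative guarantee for algorithms that estimate covariances and dynamics. Neither algorithm is modified or regularized.

The bounds hold with high probability, and we do not bound the expected number of iterations. The exponents are large and grow with $p$. The maxima reached are local.

Two cases remain outside our results. One is short series with $p\ge1$. The other is equal proportions with $p=0$ and $T<16m$, beyond Theorem 9. For $T=1$ and growing $m$ there is a concrete obstacle: any $m+1$ points have equal likelihood under the Gaussian fitted to them. A transition graph made of such simplices imposes only about one tie condition per cluster, rather than one per edge.

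## Appendix: Proofs for the Convergence Analysis

Probabilities below are taken on the generic events already established.

### A. Proof of Lemma 2

(a) The Carbery–Wright inequality [15] states that a polynomial of degree at most two in Gaussian variables satisfies $P(|f|\le t\|f\|_{L^2})\le O(\sqrt t)$. Expanding in Hermite polynomials of $(y_n-\bar y_n)/\sigma$ gives $\|f\|\le\mathrm{poly}\cdot\|f\|_{L^2}$.

(b) Let $F$ first be monic and univariate of degree $\nu$. Factor it and apply Hölder's inequality:
$$\mathbb E|F|^{-1/(2\nu)}\le\sup_{\zeta\in\mathbb C}\mathbb E|x-\zeta|^{-1/2}\le O(1)/\sigma .$$
In general, integrating out one variable at a time gives $\mathbb E|F|^{-1/(2\nu)}\le(O(1)/\sigma)^q|\lambda|^{-1/(2\nu)}$. Apply Markov's inequality.

(c) This is the maximal volume argument [16]. Let $V$ hold the top $q$ right singular vectors. Choose $q$ of its rows, forming $V_0$, with the largest absolute determinant. By Cramer's rule the entries of $VV_0^{-1}$ lie in $[-1,1]$, so $\|V_0^{-1}\|\le M$. The corresponding $q$ columns of the matrix therefore have singular values at least $\mu/M$. Repeat for the rows.

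(d) Split $\mathcal Z$ into at most $M^{2q}$ parts, according to the submatrix of the Jacobian supplied by (c). Condition on all entries except the $q$ that index its columns.

Cut $[-M,M]^q$ into $(\kappa M)^{O(q)}$ small cubes. By Taylor's theorem, two points $x,x'$ of the same part and cube satisfy $\|g(x)-g(x')\|\ge\|x-x'\|/(\kappa M)^{O(1)}$. So each cube meets the part in a set of diameter at most $(\kappa M)^{O(1)}\eta$. The density is at most $\sigma^{-q}$. ∎

### B. Proof of Lemma 3

The bound on the entries follows from Gaussian tails.

For (b)–(d), consider a $d$-dimensional space of polynomials of degree at most two, evaluated at $4d$ independently perturbed points. Take a net of its unit sphere with mesh $t/\mathrm{poly}$. By Lemma 2(a), the probability that some unit polynomial is at most $t$ in modulus at all the points is at most
$$(\mathrm{poly}/t)^d(\mathrm{poly}\sqrt t)^{4d}=(\mathrm{poly}\cdot t)^d .$$
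With $t=1/\mathrm{poly}$ this absorbs the $N^{4d}$ choices of records, proving (b) and (c). For (d), take $d=m(2p+1)+1$. Assumption 2(b) provides $4d$ disjoint windows of length $2p+1$.

It remains to bound $\Phi$, and so $|\log\det\Sigma_k|$. Under Assumption 2(b) this follows from (d).

For $p=0$, an admissible cluster contains $r$ observations. The determinant of the corresponding vectors $z_t$ is multi-affine in $m$ suitable entries, with leading coefficient $\pm1$. By Lemma 2(b), all of the at most $(NT)^r$ such determinants exceed $e^{-\mathrm{poly}}$ in modulus. Hence $\bar G_C\succeq e^{-\mathrm{poly}}I$, which suffices. ∎

### C. Proof of Lemma 4

Fix $a$, and let $P_a$ be the probability that $S_a$ has $m$ singular values below $\eta\le1$. We prove two bounds.

*First bound: $P_a\le(\mathrm{poly}\cdot\eta^\beta)^m$.*

Suppose $p=0$. Then $S_a$ is within $\eta$ of a symmetric matrix of rank at most one, and its corner entry is $w(a)=0$. So its first column has norm at most $\mathrm{poly}\sqrt\eta$. That column contains $m$ independent Gaussians of variance at least $\sigma^2/T$, which gives the bound.

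Suppose Assumption 2(b) holds. Pick $l\in\operatorname{supp}a$. For $1\le i\le m$, let $x_i$ be channel $i$ of record $l$ at time $i(p+1)$. Each $x_i$ occurs in $p+1$ of the vectors $z_t$, once at each lag, and no $z_t$ contains two of them. So $\det S_a$ has degree at most $2(p+1)$ in each $x_i$.

Divide the rows and columns of channel $i$ by $x_i$, and let all $x_i\to\infty$. Then $S_a$ tends to
$$\begin{pmatrix}w(a)&(a_l/L)\mathbf 1^\top\\ (a_l/L)\mathbf 1&(a_l/L)I\end{pmatrix}.$$
Hence the leading coefficient of $\det S_a$ is
$$(a_l/L)^{r-1}\big(w(a)-a_l(r-1)/L\big).\tag{7}$$
Its modulus is at least $L^{-r}$. On the event in question $|\det S_a|\le\mathrm{poly}^r\eta^m$. Since $r=O(m)$, Lemma 2(b) gives the bound.

For later use, the modulus of (7) is also at least $L^{-r}$ when $w(a)\ne0$ and $|a_l|=1$, because $L>r-1$. In that case the same statements hold for $S_a^{XX}$, with degree $2p$ and with $mp$ in place of $r-1$.

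*Second bound: if $D(a)\ge4r$, then $P_a\le\mathrm{poly}^{r^2}\eta^{m(m+1)/2-r}$.*

The matrix $S_a$ is within $\eta$ of a symmetric matrix of rank at most $r-m$. Up to a permutation, such a matrix is $[I,H]^\top W[I,H]$, where $W$ is a principal submatrix of order $r-m$. By maximal volume, we may take the entries of $H$ in $[-1,1]$. So these matrices have an $\eta$-net of size
$$\mathrm{poly}^{r^2}\eta^{-r(r+1)/2+m(m+1)/2}.$$

Fix a net point. Reveal the observations before time $T-p$. Then reveal the entries of $z_T$ in order, each for all records at once. When entry $j$ is revealed,
$$(S_a)_{ij}=\text{known}+L^{-1}\sum_na_nz^{(n)}_{T,i}z^{(n)}_{T,j}\qquad(i<j).$$
Conditionally, these $j-1$ numbers are Gaussian. Their covariance is already known, and it is at least $I/\mathrm{poly}$ when Lemma 3(b) holds.

So all off-diagonal entries match the net point to within $2\eta$ with probability at most $(\mathrm{poly}\cdot\eta)^{r(r-1)/2}$. Multiplying by the size of the net gives the second bound.

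*Union bound.* There are at most $M^{2D}$ vectors $a$ with $D(a)=D$. Put $\eta=M^{-b(1+D/m^2)}$. If $D\ge4r$ and $m(m+1)/2-r\ge m^2/4$, use the second bound. Otherwise $D=O(m)$ or $m=O(1)$, and we use the first. In either case $P_a\le M^{-4D}$ for a large constant $b$. ∎

### D. Proof of Lemma 5

Part (iv) follows from (3). For the rest we use a simple observation. Since $BB^\top\succeq I$, the bound $\|BS\|\le\eta$ implies that $S$ has $m$ singular values at most $\eta$.

*(i) and (ii).* Drop the cluster index. By (3), the quantity (2) is at most $\epsilon$. Since $\Sigma\preceq\mathrm{poly}\cdot I$,
$$\|\Sigma-\Sigma'\|+\|(A'-A)(\bar G^{XX}_{C'})^{1/2}\|\le\mathrm{poly}\sqrt\epsilon .$$
Now $\bar G_{C'}^{XX}$ equals $1$ under Assumption 2(a), and is at least $I/\mathrm{poly}$ under 2(b). So $\|\theta-\theta'\|\le\mathrm{poly}\sqrt\epsilon$.

Let $C,C'$ be any distinct admissible sets. The vector $a=|C|1_{C'}-|C'|1_C$ is balanced and nonzero. By (1), with $B$ taken from $\theta(C)$, we have $\|BS_a\|\le\mathrm{poly}\cdot\|\theta(C)-\theta(C')\|$. So Lemma 4 gives
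$$\|\theta(C)-\theta(C')\|\ge M^{-b(1+|C\cup C'|/m^2)}/\mathrm{poly}.\tag{8}$$

For an active cluster and small $\epsilon$, this forces $|C\cup C'|\ge8r$. One of the two sets has at least $4r$ members, so both $\theta$ and $\theta'$ lie in $\Omega$. Multiplying (1) for $C$ and $C'$ by their sizes and subtracting gives (i).

If the move vector is balanced, (i) says $\|BS_{a^i}\|\le\mathrm{poly}\sqrt\epsilon$. Lemma 4 then gives (ii).

*(iii).* Put $\Delta=\|\theta_i-\theta_j\|$, which is positive by (8). If $|C_i'\cup C_j'|<4r^2$, apply (8) to $C_i'$ and $C_j'$, and we are done.

Otherwise let $f=f_i-f_j$. The $\tau$-step makes $f\le0$ on $C_i'$ and $f\ge0$ on $C_j'$. So (4) and Lemma 3(c) give
$$\Delta/\mathrm{poly}\le\operatorname{mean}_{C_j'}f-\operatorname{mean}_{C_i'}f .$$
The proportion terms cancel on the right. The mean cost over $C_i'$ is stationary at $\theta_i'$, and likewise for $j$. So the right side is at most $\mathrm{poly}\cdot\Delta(\Delta+\sqrt\epsilon)$. Dividing by $\Delta$ gives (iii). ∎

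### E. Proof of Lemma 6

Let $b(x)$ be the last column of $S_a$ without its diagonal entry. It is affine in $x$. Put
$$\zeta=\begin{pmatrix}-S'^{-1}b\\1\end{pmatrix},\qquad s(x)=\frac{\det S_a}{w(a)\det S'},\qquad u(x)=\zeta^\top G_n\zeta .$$
Then $S_a^{-1}=S'^{-1}\oplus0+\zeta\zeta^\top/(w(a)s)$, and (5) gives
$$h=\text{const}+\log s+u/s.$$

Both $s$ and $u$ have degree at most two. By the matrix determinant lemma, the $x^2$ coefficient of $s$ is $\alpha$. Hence $s^2h'=ss'+u's-us'$ is a cubic with leading coefficient $2\alpha^2$. So the domain of $h$ splits into at most six intervals of strict monotonicity.

Where $s\le\mathrm{poly}$, Lemma 2(b) gives $P(|h'|\le t)\le\mathrm{poly}\cdot t^{1/6}$. The set where $|h'|>t$ and $|h-\varphi|\le\eta$ has length at most $12\eta/t$. Take $t=\eta^{6/7}$. ∎

### F. Proof of Theorem 9

Here $\mathrm{poly}$ may depend on $m$. Put $d_0=8r^2$ and $d_1=100r^2d_0$. Choose $J$ with $Jr^2>d_1$, and let $\eta=\mathrm{poly}\sqrt\epsilon$.

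In a slow iteration, an active cluster of degree at most $d_1$ is unbalanced. Since $S_a^{XX}=w(a)$, its parameter is within $\eta$ of the exact root. Then $S_a$ is nonsingular, so the degree is at least $m+1$.

We check that generically $|\alpha|\ge1/\mathrm{poly}$ for all such $a$ and all $l\in\operatorname{supp}a$. Choose $m-1$ further records in the support, and take entry $i$ of the $i$th as a variable. As in (7), the leading coefficient of $\det S''$ is, up to sign, the sum of $a_n$ over the remaining $D(a)-m\ge1$ records. If that sum is zero, both signs occur, and an exchange with a chosen record makes it nonzero. There are only $\mathrm{poly}$ pairs $(a,l)$, so Lemma 2(b) proves the claim.

Suppose two clusters of degree at most $d_1$ share an edge $n$. By the remark after Lemma 5, some record $l$ lies in just one of the supports. Lemma 6 gives the tie at $n$ probability at most $\mathrm{poly}\cdot\eta^{1/7}$. So generically no two such clusters are adjacent.

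Fix a transition graph with $E$ edges. There are at most $N^{3E}$ of these. Round $f_i$ to an $\eta$-net for every cluster of degree at least $d_0$. Let $E_1$ edges touch unrounded clusters, and put $E_2=E-E_1$.

At most $E_2/d_0+2E/d_1$ clusters are rounded. So the nets have at most $(\mathrm{poly}/\eta)^{E_2/8+E/(50d_0)}$ outcomes.

Each of the $E_2$ ties has probability at most $\mathrm{poly}\sqrt\eta$. There are at least $E_1/d_0$ unrounded clusters, and by Lemma 6 each contributes a factor $\mathrm{poly}\cdot\eta^{1/7}$. These events involve disjoint sets of records. The total probability is at most
$$\sum_{E\ge1}\big(\mathrm{poly}\cdot\eta^{1/(10d_0)}\big)^E\le1/M$$
for small $\epsilon$. Conclude as in Theorem 8. ∎

### G. Proof of Lemma 10

Fix $a$. Put $D=D(a)$, $q=\lfloor D/(Jm)\rfloor+1$ and $\eta=1/\kappa_0$. If the lemma fails for $a$, then $S_a^{XX}$ has $q$ orthonormal eigenvectors $U$ with $\|S_a^{XX}U\|\le\eta$. The root equation then gives $\|S_a^{YX}U\|\le\mathrm{poly}\cdot\eta$.

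There are at most $(2N)^D$ choices of $a$. In each case below, the probability absorbs this count for a suitable $\eta=1/\mathrm{poly}$.

*Case $D\ge4r$.* Condition on everything except the observations at time $T$. This fixes $S_a^{XX}$, and so $U$. The $m$ rows of $S_a^{YX}U$ are independent Gaussian vectors. By Lemma 3(b), their covariances are at least $I/\mathrm{poly}$. So the probability is at most $(\mathrm{poly}\cdot\eta)^{mq}$, and $mq>D/J$.

*Case $D<4r$ and $m\le2(p^2+p+1)$.* Now $D=O(1)$ and $|\det S_a^{XX}|\le\mathrm{poly}\cdot\eta$. By Lemma 2(b) and the note after (7), the probability is at most $\mathrm{poly}\cdot\eta^\beta$.

*Case $D<4r$ and $m>2(p^2+p+1)$.* Round one column of $U$ to a unit vector $v$ in a net of size $(3/\eta)^{mp+1}$. Then $\|S_a\binom v0\|\le\mathrm{poly}\cdot\eta$.

Fix $v$ and a record $l\in\operatorname{supp}a$. Take $m-p$ orthonormal vectors $\xi\in\mathbb R^m$ that are orthogonal to the $p$ lag blocks of $v$. Condition on everything except the components $\xi^\top Y_t$ of record $l$. This fixes the sequence $u_t=X_t^\top v$ for that record, and $\|u\|\ge1/\mathrm{poly}$ by Lemma 3(d).

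For each $\xi$, the $p+1$ numbers
$$\sum_tu_t\,\xi^\top Y_{t-j},\qquad 0\le j\le p,$$
must lie within $\mathrm{poly}\cdot\eta$ of known values. These Gaussian vectors are independent for different $\xi$. Each has covariance $\sigma^2$ times the Gram matrix of the zero-padded shifts of $u$.

That Gram matrix is at least $I/\mathrm{poly}$. To see this, write a unit filter of degree at most $p$ as a constant of modulus at least $2^{-p}$ times factors $z-\zeta$ or $1-\zeta z$, with $|\zeta|\le1$. On sequences of length at most $T$, each factor is inverted by a forward or backward recursion of norm at most $T$.

The probability, including the net, is therefore at most
$$(3/\eta)^{mp+1}(\mathrm{poly}\cdot\eta)^{(m-p)(p+1)}\le\mathrm{poly}^m\eta^{m/2}.$$
This suffices because $D=O(m)$. ∎

### H. Proof of Lemma 11

Let $a$ and $b$ be the two move vectors. By (6) and the remark after Lemma 5, their supports differ, say $l\in\operatorname{supp}a\setminus\operatorname{supp}b$. For small $\epsilon$, failure implies $\|R(\theta_a)-R(\theta_b)\|\le2\gamma$.

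Condition on everything except the entries $x_1,\dots,x_m$ of record $l$ chosen in Appendix C. Then $R_b=R(\theta_b)$ is fixed, and we may assume $R_b\succeq I/\mathrm{poly}$.

Let $\mathcal D$ be block diagonal, with $p+1$ copies of $S_a$ and $p$ copies of $-S_a^{XX}$. By (5), $R(\theta_a)=w(a)P^\top\mathcal D^{-1}P$. Here $P$ is a constant matrix that selects one lag block from each copy. Define
$$F=\det\begin{pmatrix}\mathcal D&P\\ w(a)P^\top&R_b\end{pmatrix}=\det\mathcal D\cdot\det\big(R_b-R(\theta_a)\big).$$
This polynomial has degree at most $2(p+1)^2+2p^2$ in each $x_i$.

Apply the scaling of Appendix C to the rows and columns belonging to $\mathcal D$. In the limit the border $P$ vanishes, because it has no entries in the intercept rows. So the leading coefficient of $F$ is $\det R_b$ times that of $\det\mathcal D$. By (7), its modulus is at least $\mathrm{poly}^{-m}$.

Failure gives $|F|\le(\mathrm{poly}\cdot\gamma)^m$. By Lemma 2(b), this has probability at most $(\mathrm{poly}\cdot\gamma^\beta)^m$. There are only $\mathrm{poly}^m$ pairs $(a,b)$, so a suitable $\gamma=1/\mathrm{poly}$ works. ∎

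### I. Proof of Lemma 12

Suppose cluster $i$ has a single edge, carrying record $n$, with other endpoint $j$. By (6), $\theta_i$ is within $\mathrm{poly}\sqrt\epsilon$ of $\theta(\{n\})$. By the tie, $c_{\theta_j}(y_n)$ is within $\mathrm{poly}\sqrt\epsilon$ of $\min_\theta c_\theta(y_n)$. Then (2) and Lemma 3(d) give $\|\theta_j-\theta(\{n\})\|\le\mathrm{poly}\cdot\epsilon^{1/4}$. This contradicts Lemma 5(iii).

Suppose next that two clusters of degree two are adjacent. Both are unbalanced, and their supports differ. So their exact roots are $\theta(\{n,l\})$ and $\theta(\{n,l'\})$ with $n,l,l'$ distinct. These roots tie at $y_n$ to within $\mathrm{poly}\sqrt\epsilon$.

For $a=1_{\{n,l\}}$, Lemma 3(d) gives $S''\succeq I/\mathrm{poly}$. Since $S'$ is a bounded rank-one update of $S''$, we get $\alpha\ge1/\mathrm{poly}$. Lemma 6 and a union bound over the $N^3$ triples exclude this case.

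Thus every edge satisfies $1/D_i+1/D_j\le1/2+1/3$. Summing over edges counts each active cluster once. ∎

### J. Proof of Proposition 13

Take $\epsilon$ so small that each $\theta_i$ is an $\eta$-root of $a^i$. We replace $\theta_i$ by a function $\hat\theta_i$ of $S=S_{a^i}$, chosen from a short list.

If $D_i\ge Jr^2$, let $\hat\theta_i$ be the constant obtained by rounding $\theta_i$ to a grid of mesh $\eta$.

Otherwise $a^i$ is unbalanced. By Lemmas 10 and 2(c), we can delete a set $\mathcal I$ of at most $D_i/(Jm)$ rows from $S^{XX}$ so that the remaining rows, forming $\tilde S$, have least singular value at least $1/\mathrm{poly}$. Round the columns of $A_i$ indexed by $\mathcal I$ to the grid, and call them $\hat A_{\mathcal I}$. Define the other columns and the covariance by
$$\hat A_{\mathcal I^c}=\big(S^{YX}-\hat A_{\mathcal I}S^{XX}_{\mathcal I,\cdot}\big)\tilde S^\top(\tilde S\tilde S^\top)^{-1},\qquad \hat\Sigma=\hat BS\hat B^\top/w(a^i).$$

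In both cases the list has at most $(\mathrm{poly}/\eta)^{D_i/J}$ members, and $\|\hat\theta_i-\theta_i\|\le\mathrm{poly}\cdot\eta$. The first two derivatives of $\hat\theta_i$ are at most $\mathrm{poly}$ in a $1/\mathrm{poly}$-neighbourhood of the data. None of these $\mathrm{poly}$ factors depends on $\eta$.

Now fix the transition graph, the type of each $h_e$, and the functions $\hat\theta_i$. For $E$ edges there are at most $\mathrm{poly}^E\eta^{-2E/J}$ choices. Let $\mathcal Z$ be the set of generic data that have a slow iteration and a certificate with this description.

Let $g_e$ be $h_e(y_e)$ computed with the $\hat\theta_i$ in place of the $\theta_i$. Then $g=(g_e)$ is a fixed function of the data, and $\|g\|\le\mathrm{poly}\cdot\eta$ on $\mathcal Z$.

Along any $v\in\mathcal V$, every $S_{a^i}$ is stationary, and hence so is every $\hat\theta_i$. So the derivative of $g_e$ along $v$ is $\nabla h_e(y_e)^\top v_e$, up to an error of $\mathrm{poly}\cdot\eta\|v\|$. For small $\eta$, the Jacobian of $g$ therefore has $\lceil E/30\rceil$ singular values of size at least $1/(2\kappa)$.

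By Lemma 2(d), the data lie in $\mathcal Z$ with probability at most $(\mathrm{poly}\cdot\eta)^{E/30}$. The total probability is at most
$$\sum_{E\ge1}\big(\mathrm{poly}\cdot\eta^{1/30-2/J}\big)^E\le1/M$$
for a suitable $\eta=1/\mathrm{poly}$. ∎
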